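# Sharp adaptive estimation of the jump coefficient of a diffusion with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary jump diffusion with Lipschitz coefficients is observed at step $\Delta\to0$ over a time $T=n\Delta\to\infty$. Its Lévy measure $\nu$ is unknown and has moments of all orders. We estimate $\xi^4$, where $\xi$ is the jump coefficient, and prove an oracle inequality with leading constant arbitrarily close to one. The variance term is governed by the Fisher information for scale $J$ of $\nu$, and the discretisation term is $o(\Delta)$. Over Besov balls of smoothness $\alpha>1$, and for $n\Delta^{5/2}$ bounded, this gives the exact local minimax risk when $J<\infty$. It also shows that the usual rate $T^{-2\alpha/(2\alpha+1)}$ is optimal only in that case. For stable-like small jumps of unknown index $\beta\in(0,2)$, a second estimator replaces $J$ by an explicit function of order $(\Delta\ln(1/\Delta))^{-\beta/2}$. The resulting constant is again exact, provided that the Lévy density is regular, the sampling is fast enough, and the scale of $\xi$ is fixed by $\int\xi^4$.

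**Keywords:** jump diffusions, oracle inequality, exact minimax risk, Fisher information.
**Subject classification:** 62G05, 62M05, 62C20.

## 1 Introduction

Let $X$ solve
$$dX_t=b(X_t)dt+\sigma(X_t)dW_t+\xi(X_{t^-})dL_t,\tag{1}$$
where $W$ is a Brownian motion and $L$ an independent centred pure jump Lévy process with Lévy measure $\nu$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, with $\Delta\to0$ and $T=n\Delta\to\infty$. None of $b,\sigma,\xi,\nu$ is known. The target is $g=\xi^4$ on $A=[0,1]$, under the normalisation $\int z^4\nu(dz)=1$.

Kernel estimators of the jump coefficient were studied by Bandi and Nguyen (2003), Mancini and Renò (2011) and Park and Wang (2021). The closest work is Schmisser's preprint, cited below as [S]. It regresses the fourth powers of the increments on spaces $S_m$ of dimension $D_m$ and selects $m$ by penalisation. For exponentially decaying Lévy tails and polynomially small $\Delta$, its main theorem (Theorem 8, with Corollaries 9 and 13) bounds the $L^2(A)$-risk by
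$$C\inf_m\Big(\|g-g_m\|^2+\Xi\frac{D_m}{T}\Big)+C\Big(\frac1T+\Delta\Big).\tag{2}$$
Here $g_m$ is the projection of $g$ on $S_m$, $C$ is unspecified, and $\Xi$ is proportional to $I_8=\int z^8\nu(dz)$.

More is known about stable-like jumps. Mies (2020) estimates a state-dependent index and scale pointwise, without a matching lower bound. Aït-Sahalia and Jacod (2008) compute the Fisher information of a Brownian motion plus a stable process. Bayraktar and Clément (2025) prove local asymptotic normality in that model. For parametric equations they construct an estimator and conjecture that it is efficient.

We improve the terms of (2) up to the optimal constant. For any chosen $\epsilon\in(0,1/10]$, without the tail condition or the polynomial condition on $\Delta$, our first estimator has risk at most
$$(1+c_0\epsilon)\inf_m\Big\{\|g-g_m\|^2+\frac1T\int_A\Big(\frac{16\,\xi^8}{J\pi}+\epsilon\Big)\Sigma_m\Big\}+C\Big(\frac1T+\omega^2+\Delta^2\ln\frac1\Delta\Big).\tag{3}$$
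Here $\pi$ is the stationary density, and $\Sigma_m$ is the sum of the squares of an orthonormal basis of $S_m$. The information $J\in(0,\infty]$ satisfies $16/J\le I_8$. The modulus $\omega$ satisfies $\omega^2=o(\Delta)$, and $\omega^2=O(\Delta^2)$ when $\xi$ is $\mathscr C^2$.

Stable-like small jumps have $J=\infty$. For them, when $T$ lies between two powers of $1/\Delta$, a second estimator achieves the information
$$J_\Delta(x)=\beta^2c_\nu\Big(\frac{\xi(x)}{\sigma(x)}\Big)^{\beta}\big((2-\beta)\Delta\ln(1/\Delta)\big)^{-\beta/2},\qquad\text{where }\nu(|z|>u)\sim c_\nu u^{-\beta}\text{ as }u\to0.\tag{4}$$
This is the quantity found by Aït-Sahalia and Jacod in the Lévy case. Theorem 7 shows, under the restrictions listed in the abstract, that neither $J$ nor $J_\Delta$ can be improved, even when $\nu$ and $\sigma$ are known.

Several ideas are borrowed. Exact constants go back to Pinsker (1980); for regression see Efromovich (1996) and Efromovich and Pinsker (1996). Our shrinkage is a penalised blockwise Stein rule (Cavalier and Tsybakov, 2001), applied after binning as in Brown, Cai and Zhou (2008). The one-step correction with an estimated score follows Bickel (1982), and the score criterion is that of Cox (1985). We measure the Brownian part by the empirical characteristic function, as do Jacod and Todorov (2014). The lower bound uses a Hellinger form of the van Trees inequality (Gill and Levit, 1995) and Duhamel series of the kind used by Wang (2014).

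Section 2 gives the assumptions, Section 3 the estimators and theorems, Section 4 examples, and Section 5 the proofs.

**Notations.** We set $Y_k=X_{(k+1)\Delta}-X_{k\Delta}$, $\ell=\ln(1/\Delta)$, $N=\min(T,\Delta^{-2})$, $\mu=\int_Ag$, $I_k=\int z^k\nu(dz)$ and $\Phi(a,s)=as/(a+s)$. The norm of $L^2(A)$ is $\|\cdot\|$, and $(\mathscr F_t)$ is the filtration of $(X_0,W,L)$.

The letter $c_0$ denotes absolute constants. The constants $c,C>0$ may depend on $\epsilon$, $\nu$ and the constants in the assumptions. All bounds hold for $n$ large enough, uniformly over the coefficients allowed by these assumptions. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-q})$ for every $q$.

## 2 Model and assumptions

**Assumption A1.** For some $\Lambda\ge1$:

a. $b,\sigma,\xi$ are $\Lambda$-Lipschitz;

b. $xb(x)\le\Lambda-x^2/\Lambda$;

c. $1/\Lambda\le\sigma,\xi\le\Lambda$;

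d. $\int|z|^k\nu(dz)<\infty$ for all $k\ge2$, and $I_4=1$.

**Assumption A2.** $X$ is stationary, and $\pi\ge1/\Lambda$ on $A$.

These are the first two assumptions of [S]. We need their consequences in a uniform form.

**Lemma 1.** *Under A1, the following hold uniformly in the coefficients.*

*(a) The invariant law is unique and has bounded moments. The stationary process is exponentially $\beta$-mixing.*

*(b) The densities $\pi$ are bounded and locally equicontinuous. If $\sigma$ is fixed and $(b,\xi)$ converges uniformly, then $\pi$ converges in total variation and uniformly on $A$.*

*(c) Let $X$ be stationary, let $\varphi\ge0$ vanish outside $A$, and let $B\subset A$ be an interval of length $h$. For $q\ge2$ and $n'\asymp n$,*
$$\Big\|\frac1T\int_0^T\varphi(X_t)dt-\pi(\varphi)\Big\|_{L^q}\le\frac{C_q\int\varphi}{\sqrt T},\qquad\Big\|\frac1{n'}\sum_{k<n'}\mathbf 1_B(X_{k\Delta})-\pi(B)\Big\|_{L^q}\le\frac{C_q(h+\sqrt\Delta)}{\sqrt T}.$$

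Following Huber's variational definition (Huber, 1981), the Fisher information for scale is
$$J=\sup_f\big\{2\nu(zf')-\nu(f^2)\big\}=\sup_f\frac{\nu(zf')^2}{\nu(f^2)},\qquad f\in\mathscr C_c^\infty(\mathbb R\setminus\{0\}).$$
It equals $\int(\rho+z\rho')^2/\rho$ if $\nu$ has a locally absolutely continuous density $\rho$ on $\mathbb R\setminus\{0\}$, and is infinite otherwise. Truncating $f(z)=z^4$ gives $J\ge16/I_8$.

The discretisation error is measured by
$$\omega=\sup_{0<t\le\sqrt\Delta}\|g(\cdot+t)-2g+g(\cdot-t)\|_{L^2([-1,2])}.$$
As $g$ is Lipschitz, $\omega^2\le C\Delta$, and $\omega^2=o(\Delta)$ for each fixed $g$. Put $g_\Delta(x)=\Delta^{-1}\int_0^\Delta\mathbb E_xg(X_t)dt$.

**Lemma 2.** *Assume A1 and A2. Let $K\ge2$, and let $f$ vanish outside $\{1/K\le|z|\le K\}$ with $\|f\|_{\mathscr C^4}\le K^C$. For $x\in A$ and $a\in[1/(2\Lambda),2\Lambda]$:*

*(a) $\mathbb E_xY_0^4=\Delta g_\Delta(x)+O(\Delta^2)$. Up to errors $O(K^C\Delta^2)$,*
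$$\mathbb E_xf(Y_0/a)=\Delta\int f\big(g_\Delta(x)^{1/4}z/a\big)\nu(dz),\qquad\mathbb Ef(L_\Delta)=\Delta\nu(f).$$

*(b) $\mathbb E_x(f(Y_0/a)-f(L_\Delta))^2\le K^C\Delta(|\xi(x)-a|^2+\Delta)$.*

*(c) $\sup_A|g_\Delta-g|\le C\sqrt\Delta$ and $\|g_\Delta-g\|\le C(\omega+\Delta)$.*

The next lemma, a form of Doob's optional skipping, provides exact independence. Split $A$ into intervals, called *bins*, and let $k(B,i)$ be the $i$-th index $k\ge k_0$ with $X_{k\Delta}\in B$. The partition may be $\mathscr F_{k_0\Delta}$-measurable.

**Lemma 3.** *Under A1 and A2, the increments of $(W,L)$ over $[k(B,i)\Delta,(k(B,i)+1)\Delta]$, for all $B$ and $i$, are independent copies of $(W_t,L_t)_{t\le\Delta}$, given $\mathscr F_{k_0\Delta}$.*

Two further assumptions concern only the stable-like case. The second is used only for the lower bound.

**Assumption A3.** Near $0$, $\nu$ has a density with $\rho(z)+\rho(-z)\sim\beta c_\nu z^{-1-\beta}$ as $z\downarrow0$, for some $\beta\in(0,2)$ and $c_\nu>0$. Moreover $\Delta^{-a_0}\le T\le\Delta^{-1/a_0}$ for some $a_0>0$.

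**Assumption A4.** On $\mathbb R\setminus\{0\}$, $\nu$ has a locally absolutely continuous density $\rho\le C|z|^{-1-\beta}$, which is $\mathscr C^1$ near $0$. The function $|z|^{1+\beta}\rho(z)$ has positive limits at $0^+$ and $0^-$, and $z\rho'/\rho\to-1-\beta$ at $0$. For each $u>0$, $J(u):=\int_{|z|>u}(\rho+z\rho')^2/\rho<\infty$.

## 3 Estimation of the jump coefficient

### 3.1 Subspaces of approximation

**Assumption A5.** The spaces $S_0\subset S_1\subset\cdots$ have finite dimensions $D_m$ and a dense union in $L^2(A)$. With $d_m=D_m-D_{m-1}$ and $D_{-1}=0$, we have $\sum_m1/d_m<\infty$.

Dyadic piecewise polynomials, splines and wavelets satisfy A5. Let $\Pi_m$ be the projection on $S_m\ominus S_{m-1}$, and $(\psi_{m,i})_{i\le d_m}$ an orthonormal basis of this space. For a *noise level* $w:A\to[0,\infty)$, define
$$\mathcal R(g,w)=\sum_m\Phi\Big(\|\Pi_mg\|^2,\sum_i\int_Aw\psi_{m,i}^2\Big)\le\inf_m\Big\{\|g-g_m\|^2+\int_Aw\Sigma_m\Big\}.\tag{5}$$
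The inequality follows from $\Phi(a,s)\le\min(a,s)$.

Take bins of common length $h$, numbers $\hat w_B\ge0$ and $\bar w>0$. The shrinkage of $Z\in L^2(A)$ is
$$\mathcal S(Z)=\sum_m\Big(1-\frac{t_m}{\|\Pi_mZ\|^2}\Big)_+\Pi_mZ,\qquad t_m=\sum_B\hat w_B\frac{\|\Pi_m\mathbf 1_B\|^2}{h}+\epsilon^3d_m\bar w.$$
We identify a family indexed by the bins with a step function.

**Proposition 4.** *Assume A5. The map $\mathcal S$ is $2$-Lipschitz. Let the $\zeta_B$ be independent and centred, with $\operatorname{Var}\zeta_B=w_B/h$ and $\mathbb E\zeta_B^8\le C(\bar w/h)^4$. If $\hat w,\bar w$ are deterministic and $|\hat w_B-w_B|\le\epsilon^3\bar w/2$, then for any $g\in L^2(A)$,*
$$\mathbb E\|\mathcal S(g+\zeta)-g\|^2\le(1+c_0\epsilon)\mathcal R(g,w+\epsilon\bar w)+C\bar w.$$

### 3.2 Preliminary estimators

We cut the increments into three consecutive subsamples. The first two have size $n_1=\lfloor\epsilon n\rfloor$. "Length $\asymp x$" means the largest power of $2$ not exceeding $x$.

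On the first subsample, let $\tilde g=\tilde\xi^4$ be the regressogram of $Y_k^4/\Delta$ against $X_{k\Delta}$, on intervals of length $\asymp N^{-1/3}$. Let $\tilde\pi(B)$ be the frequency of visits to $B$. A subscript $B$ on a function denotes its value at the centre of $B$.

From the third subsample we keep only the first
$$M_B=\lfloor(1-3\epsilon)n\tilde\pi(B)\rfloor$$
visits to each bin. We write $\langle\cdot\rangle_B$ for the average over these visits. If any quantity below is undefined, for instance for lack of visits, the estimator is set to $0$. The final estimators are truncated to $[0,N]$.

### 3.3 Adaptive estimator for an arbitrary Lévy measure

Take bins of length $h\asymp N^{-1/2}$ and $K=\lceil\ln\ln N\rceil$. Fix a sequence $(f_i)$ in $\mathscr C_c^\infty(\mathbb R\setminus\{0\})$ such that each function of this space is a $\mathscr C^1$-limit of terms supported in a common compact subset of $\mathbb R\setminus\{0\}$. By inserting zero functions, we may assume that $\|f_i\|_{\mathscr C^5}\le i$ and that $f_i$ vanishes outside $\{1/i\le|z|\le i\}$.

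Let $\hat\nu(f)$ be the average of $\Delta^{-1}f(Y_k/\tilde\xi(X_{k\Delta}))$ over the visits to $A$ in the second subsample. Choose $\hat f\in\{f_1,\dots,f_K\}$ to maximise $2\hat\nu(zf')-\hat\nu(f^2)$. Put $\hat j_1=\hat\nu(z\hat f')$, $\hat j_2=\hat\nu(\hat f^2)$ and
$$\hat\mu=\sum_B\frac h\Delta\langle Y^4\rangle_B,\qquad Z_B=\tilde g_B\Big(\hat\kappa+\frac{4}{\hat j_1\Delta}\big\langle\hat f(Y/\tilde\xi_B)\big\rangle_B\Big),$$
where the scalar $\hat\kappa$ is determined by $\int_AZ=\hat\mu$. The estimator is $\hat g=\mathcal S(Z)$, computed with
$$\hat w_B=\frac{16\,\tilde g_B^2\,\hat j_2\,h}{\hat j_1^2M_B\Delta},\qquad\bar w=\frac1T.$$

**Theorem 5.** *Under A1, A2 and A5, with the convention $1/\infty=0$,*
$$\mathbb E\|\hat g-g\|^2\le(1+c_0\epsilon)\,\mathcal R\Big(g,\frac{16\xi^8}{TJ\pi}+\frac\epsilon T\Big)+C\Big(\frac1T+\omega^2+\Delta^2\ell\Big).$$

Together with (5), this gives (3).

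### 3.4 Adaptive estimator for stable-like small jumps

We now estimate the shape $g/\mu$. The useful jumps lie just above the Brownian fluctuations, so their detection depends on $\sigma$. We remove this dependence by a Gaussian smoothing which brings the total Gaussian variance to a common value.

Let $y_k=Y_k/\sqrt\Delta$. On the first subsample, define $\tilde\sigma$ by letting $e^{-\tilde\sigma^2/2}$ be the regressogram of $\cos y_k$, on the same intervals as $\tilde g$. Set also
$$\hat\beta=\frac4\ell\ln\Big(\frac1T\#\{k<n_1:X_{k\Delta}\in A,\ |Y_k|>\Delta^{1/4}\}\Big).$$
The bins now have length $h\asymp\sqrt\Delta+(T\Delta^{-\hat\beta/2})^{-1/2}$. They are grouped into *cells* of length $\asymp1/\ell$.

Let $Q$ be a cell or the whole of $A$. With $\mathcal N$ a standard Gaussian variable, set
$$\tau=(1+\epsilon)\sup_Q\frac{\tilde\sigma}{\tilde\xi},\qquad u=\tau\sqrt{(1+\epsilon)(2-\hat\beta)\ell},\qquad F_v(y)=\mathbb P(|y+\sqrt v\,\mathcal N|>u).$$
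For $B\subset Q$ and $a>0$, define
$$\hat v(a)=\tau^2+2\ln\langle\cos(y/a)\rangle_B,\qquad G_B(a)=\langle F_{\hat v(a)}(y/a)\rangle_B.$$
Let $\lambda_Q$ be the value of $G_B(\tilde\xi_B)$ for the leftmost bin of $Q$, computed instead from the first $\lfloor\epsilon M_B/2\rfloor$ visits of the second subsample. Let $\hat a_B^Q$ minimise $|G_B(a)-\lambda_Q|$ over a grid of mesh $\Delta$ in $\{a:|\ln(a/\tilde\xi_B)|\le\epsilon/4\}$.

The values $\hat a^Q_B$ estimate $\xi_B$ up to a factor depending on $Q$, so we align the cells. For $B$ in the cell $Q$, put
$$\hat\theta_B=\ln\hat a_B^Q+\operatorname*{mean}_{B'\subset Q}\ln\frac{\hat a_{B'}^A}{\hat a_{B'}^Q},\qquad Z=\frac{e^{4\hat\theta}}{\int_Ae^{4\hat\theta}}.$$
The shape estimator is $\hat s=\mathcal S(Z)$, computed with
$$\hat w_B=\frac{16\,\tilde g_B^2\,h}{(\int_A\tilde g)^2\hat\beta^2\lambda_QM_B},\qquad\bar w=\min_B\hat w_B.$$

**Theorem 6.** *Under A1–A3 and A5, for every $\eta>0$,*
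$$\mathbb E\|\mu\hat s-g\|^2\le(1+c_0\epsilon)\,\mathcal R\Big(g,\frac{16\xi^8}{TJ_\Delta\pi}\Big)+C_\eta\Delta^{-\eta}\Big(\Delta+\frac{\Delta^{\beta/2}}T\Big).$$
*The estimator $\hat\mu\hat s$, with $\hat\mu$ from Section 3.3, satisfies the same bound with an additional term $C/T$.*

Since (1) identifies $\xi$ only up to a constant factor, treating $\mu$ as known amounts to a choice of normalisation. The term $C/T$ comes from normalising by $I_4=1$ instead.

### 3.5 Exact minimax risk

Let the $S_m$ be generated by the boundary-corrected wavelets of Cohen, Daubechies and Vial (1993), of class $\mathscr C^2$. For $\alpha>1$ and $R>0$, put
$$\mathcal B(\alpha,R)=\{g:\|\Pi_mg\|\le RD_m^{-\alpha}\text{ for all }m\ge1\}.$$
This defines a ball for the $\mathscr B^\alpha_{2,\infty}$ seminorm when the wavelets are regular enough.

Fix $\nu$ and a model $(b_\circ,\sigma,\xi_\circ)$ satisfying A1 and A2 with $\Lambda/2$ in place of $\Lambda$. Assume that $\xi_\circ$ is $\mathscr C^2$, that $g_\circ=\xi_\circ^4\in\mathcal B(\alpha,R)$, and that $D_m^\alpha\|\Pi_mg_\circ\|\to0$. Fix any $\eta_0>0$. Let $\mathcal U$ be the set of models $(b,\sigma,\xi)$ satisfying A1 and A2 such that:

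- $b-b_\circ$ and $\xi-\xi_\circ$ are $\eta_0$-Lipschitz and vanish outside $A$;
- $g\in\mathcal B(\alpha,R)$ and $\int_Ag=\int_Ag_\circ$.

With $J_n=J$ or $J_n=J_\Delta$ as specified below, set
$$w_n=\frac{16\xi^8}{TJ_n\pi},\qquad r_n=\sum_{m\ge1}\Phi\Big(R^2D_m^{-2\alpha},\,d_m\int_Aw_n\Big)\asymp\Big(\int_Aw_n\Big)^{\frac{2\alpha}{2\alpha+1}}.$$

**Theorem 7.** *Suppose that one of the following holds:*

*(i) $J_n=J<\infty$ and $n\Delta^{5/2}=O(1)$;*

*(ii) A3 and A4 hold, $J_n=J_\Delta$, and $\Delta^{1-\eta}=O(r_n)$ for some $\eta>0$.*

*Then, with the infimum taken over all estimators,*
$$\lim_{n\to\infty}\ \inf_{\check g}\ \sup_{\mathcal U}\ \frac{\mathbb E\|\check g-g\|^2}{r_n}=1.$$
*The estimators $\hat g$ in case (i) and $\mu\hat s$ in case (ii) attain this limit up to a factor $1+O(\epsilon)$. They use none of $b,\sigma,\nu,\alpha,R$.*

The last condition in (ii) holds for every $\alpha$ if $T\le\Delta^{\beta/2-1}$.

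**Corollary 8.** *Let $n\Delta^{5/2}=O(1)$. The minimax risk over $\mathcal U$ is of order $T^{-2\alpha/(2\alpha+1)}$ if $J<\infty$, and is $o(T^{-2\alpha/(2\alpha+1)})$ if $J=\infty$.*

## 4 Examples

By Lemma 5 of [S], regression on fourth powers has noise level $\xi^8I_8/(T\pi)$. The optimal level is smaller by the factor $JI_8/(16I_4^2)$, which does not depend on the scale of $\nu$.

| Lévy measure | $J$ | Gain in variance |
|---|---|---|
| centred Gaussian jumps, intensity $\lambda$ | $2\lambda$ | $35/24$ |
| Laplace jumps, intensity $\lambda$ | $\lambda$ | $35/8$ |
| gamma process, $\lambda z^{-1}e^{-z}dz$ | $\lambda$ | $35/4$ |
| standard log-normal jumps, intensity $\lambda$ | $\lambda$ | $e^{16}/16$ |

Two-sided tempered stable measures $ce^{-\lambda|z|}|z|^{-1-\beta}dz$ satisfy the conditions on $\nu$ in A3 and A4. For them the gain is of order $(\Delta\ell)^{-\beta/2}$.

We do not determine the exact risk for the other measures with $J=\infty$, such as measures with atoms. Theorem 5 and Corollary 8 still apply to them. Our results are asymptotic for each fixed $\nu$, and we have not studied the estimators numerically.

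## 5 Proofs

Write $\mathcal L$ for the generator of (1). Put $\kappa(t)=\int(z-t)_+\nu(dz)$ for $t>0$, and $\kappa(t)=\int(t-z)_+\nu(dz)$ for $t<0$. This function is integrable and monotone on each half-line. By Taylor's formula,
$$\mathcal LF(x)=b(x)F'(x)+\tfrac12\sigma^2(x)F''(x)+\int F''(a)\,\xi(x)\kappa\Big(\frac{a-x}{\xi(x)}\Big)da.\tag{6}$$

### 5.1 Proof of Lemma 1

(a) For each integer $q\ge1$, $V=1+x^{2q}$ satisfies $\mathcal LV\le-cV+C$. By Harris' theorem (Hairer, Mattingly and Scheutzow, 2011), it suffices to couple two copies started in $[-R_0,R_0]$ within a fixed time, with probability bounded below.

Drive the copies by $(W,L)$ and $(-W,L)$ until they meet. Condition on the absence of jumps larger than $1/(2\Lambda)$, an event whose probability over a fixed time is a positive constant. The distance $U$ between the copies then cannot jump across $0$. Its drift is $O(U)$ and its diffusion coefficient is at least $2/\Lambda$.

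For $\lambda$ large, convexity shows that $e^{-\lambda U}$ has drift at least $c$ on $(0,2R_0+1)$. So the exit time from this interval has bounded mean, and the exit occurs at $0$ with probability at least $e^{-2\lambda R_0}-e^{-\lambda(2R_0+1)}$. Markov's inequality concludes.

(b) Apply Itô's formula to a convex $F$ with $F''=\varphi$ and $|F'|\le\int\varphi$. The last term in (6) is nonnegative, so
$$\mathbb E_x\int_0^2\varphi(X_t)dt\le C(1+|x|)\int\varphi.\tag{7}$$
Integrating against the invariant law shows that it has a bounded density. The identity $\pi(\mathcal LF)=0$ and (6) give
$$\tfrac12\sigma^2(a)\pi(a)=-\int_a^\infty b\pi-\int\xi(x)\kappa\Big(\frac{a-x}{\xi(x)}\Big)\pi(x)dx.$$
As $\kappa$ is integrable and Lipschitz away from $0$, equicontinuity follows. If the coefficients converge uniformly, the solutions converge by Gronwall's lemma. Every limit point of $\pi$ is then invariant for the limit model. Uniqueness, tightness and equicontinuity give the claim.

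(c) By (7) and Kac's moment formula, $\int_0^1\varphi(X_t)dt$ has $L^q$-norm at most $C_q\int\varphi$.

Let $B^+$ be the $C\sqrt\Delta$-neighbourhood of $B$. For $C$ large, $\Delta\mathbf 1_B(x)\le2\mathbb E_x\int_0^\Delta\mathbf 1_{B^+}(X_t)dt$. Hence $\Delta\sum_{k\Delta<1}\mathbf 1_B(X_{k\Delta})$ has $L^q$-norm at most $C_q(h+\sqrt\Delta)$ in the same way.

A stationary, centred, exponentially mixing sequence satisfies $\|\sum_{i\le m}V_i\|_{L^q}\le C_q\sqrt m\|V_1\|_{L^{q+1}}$ (Shao and Yu, 1996). Apply this to blocks of unit duration. ∎

### 5.2 Proof of Lemmas 2 and 3

Let $U_t=X_t-x$. For $t\le\Delta$ and $q\ge2$, we have $|\mathbb E_xU_t|\le C\Delta$ and $\mathbb E_x|U_t|^q\le C_q\Delta$.

(a) The generator applied to $(\cdot-x)^4$ at $X_t$ is $g(X_t)+4I_3\xi^3(x)U_t+O(U_t^2+U_t^4)$. Dynkin's formula gives the first claim.

Applied to $f((\cdot-x)/a)$, the generator is $\Theta(U_t,\xi(X_t))+O(K^CU_t^2)$, because $f$ vanishes near $0$. Here
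$$\Theta(v,r)=\int\Big[f\Big(\frac{v+rz}a\Big)-f\Big(\frac va\Big)-\frac{rz}af'\Big(\frac va\Big)\Big]\nu(dz)$$
has derivatives of order at most two bounded by $K^C$. Expand it at $(0,\xi(x))$, and note that $\Delta^{-1}\int_0^\Delta\mathbb E_x\xi(X_t)dt=g_\Delta(x)^{1/4}+O(\Delta)$. This gives the second claim. The same computation applies to $L$.

(b) The difference between $Y_0$ and $\sigma(x)W_\Delta+\xi(x)L_\Delta$ has second moment $O(\Delta^2)$. Removing $\sigma(x)W_\Delta$ changes the value of $f$ only if $|L_\Delta|+|W_\Delta|\ge c/K$. It therefore costs at most $K^C\mathbb E[W_\Delta^2(L_\Delta^2+W_\Delta^2)]\le K^C\Delta^2$. Replacing $\xi(x)/a$ by $1$ costs $K^C\Delta|\xi(x)-a|^2$.

(c) The first bound holds because $g$ is Lipschitz. Let $\phi$ be the convolution of $g$ with the triangular density on $[-\sqrt\Delta,\sqrt\Delta]$. In $L^2([-1,2])$, the norms of $g-\phi$ and $\Delta\phi''$ are at most $\omega$. Let $\chi$ be smooth, supported in $[-1,2]$ and equal to $1$ on $[-1/2,3/2]$. Write
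$$g=\chi\phi+\chi(g-\phi)+(1-\chi)g.$$
The semigroup $P_t$ is a contraction of $L^2(\pi)$. By (6) and Young's inequality, $\|\mathcal L(\chi\phi)\|_{L^2(\pi)}\le C(1+\omega/\Delta)$. So, for $t\le\Delta$, $P_t-I$ maps the first two terms to functions of norm $O(\omega+\Delta)$. On $A$, the third contributes at most $C\mathbb P_x(|U_t|>1/2)\le C\Delta$. Lemma 2 follows.

For Lemma 3, all the $k(B,i)$ are finite by ergodicity. Attach bounded positive functionals of mean one to finitely many pairs $(B,i)$. Each time $k$ is assigned to at most one pair, in an $\mathscr F_{k\Delta}$-measurable way. The product of the functionals over the pairs with $k(B,i)<k$ is thus a bounded martingale in $k$. Its limit has conditional mean one, which proves the lemma. ∎

### 5.3 Proof of Proposition 4

The map $S(y)=(1-t/\|y\|^2)_+y$ has radial derivative at most $2$ and tangential derivative at most $1$. So it is $2$-Lipschitz, and so is $\mathcal S$.

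By scaling, take $\bar w=1$. Fix a block and drop the index $m$. Put $\theta=\Pi g$, $a=\|\theta\|^2$, $z=\Pi\zeta$, $s=\mathbb E\|z\|^2$ and $e=t-s$. The Cauchy–Schwarz and Bessel inequalities give
$$s\le\sum_i\int w\psi_i^2\le Cd,\qquad\tfrac12\epsilon^3d\le e\le\tfrac32\epsilon^3d.$$
The quadratic form $\|z\|^2$ in the variables $\sqrt h\,\zeta_B$ has squared Frobenius norm at most $d$. Whittle's (1960) inequality then gives $\mathbb E(\|z\|^2-s)^4\le Cd^2$.

Choose $c_*\in(0,\epsilon^2]$ so small that $a\le c_*d$ implies $(\sqrt a+\sqrt{s+e/2})^2\le t$. Write $\Phi_*=\Phi(a,s+\epsilon d)$, and note that $a\le(1+\epsilon)\Phi_*$ whenever $a\le\epsilon^2d$.

*Case $a\le c_*d$.* Here $S(\theta+z)=0$ unless $\|z\|^2-s>e/2$. On that event the loss is at most $2\|z\|^2+2t\le C(\|z\|^2-s)^4/d^3$. The risk is therefore at most $a+C/d$.

*Case $a>c_*d$.* Project $z$ orthogonally to $\theta$ and rescale it, to obtain $z'\perp\theta$ with $\|z'\|^2=s$. Then
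$$\mathbb E\|z-z'\|^2\le c_0\,\mathbb E\langle z,\theta\rangle^2/a+c_0\,\mathbb E\big|\|z\|^2-s\big|\le C\sqrt d.$$
A direct computation shows that $\|S(\theta+z')-\theta\|^2$ equals $a$ if $a\le e$, and $(as+e^2)/(a+s)$ otherwise. In both cases it is at most $\min(a,\Phi(a,s)+e)$.

If $a>\epsilon^2d$, then $\Phi_*\ge\epsilon^2d/2$ and $e\le3\epsilon\Phi_*$. So this loss never exceeds $(1+3\epsilon)\Phi_*$. By the Lipschitz property, the risk is at most $(1+c_0\epsilon)\Phi_*+C\sqrt d$. Since $\Phi_*\ge cd$, we have $C\sqrt d\le\epsilon\Phi_*+C'/d$.

Summing over the blocks and using A5 ends the proof. ∎

### 5.4 Proof of Theorem 5

We continue the trajectory beyond time $T$, so that all the averages $\langle\cdot\rangle_B$ are defined. Because of the truncation, events of probability $O(N^{-q})$, with $q$ large, do not affect the risk bound. Put $e_n=N^{-3/10}+\sqrt\Delta$ and $\varrho_n=1/T+\omega^2+\Delta^2\ell$.

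**Preliminary estimators.** By Lemma 1(c), the frequencies of visits to the bins and to the pilot intervals have relative error $O(N^{-1/4})$ in every $L^q$. Hence, w.o.p.,
$$M_B=(1-3\epsilon+o(1))\,nh\pi_B,\tag{8}$$
and each bin receives $M_B$ visits before time $T$.

By Lemma 2 and Rosenthal's inequality for martingales, the pilot has bias $O(N^{-1/3}+\sqrt\Delta)$ and stochastic error $O(N^{-1/3})$ in every $L^q$. So $\sup_A|\tilde\xi-\xi|\le Ce_n$ w.o.p. In the same way, $|\hat\nu(\phi)-\nu(\phi)|\le K^Ce_n$ w.o.p. for $\phi=zf_i'$ and $\phi=f_i^2$, $i\le K$.

Let $j_1=\nu(z\hat f')$ and $j_2=\nu(\hat f^2)$. It follows that
$$j_1^2/j_2\ge2j_1-j_2\ge\max_{i\le K}\{2\nu(zf_i')-\nu(f_i^2)\}-o(1).$$
The maximum increases to $J$. Therefore $j_1\ge c$ and $j_2/j_1^2\le1/J+o(1)$. We now condition on $\mathscr F_{2n_1\Delta}$, on the event where these bounds hold.

**The noise.** Let $L_{B,i}$ be the increment of $L$ following the $i$-th visit to $B$, and set
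$$\zeta_B=\frac{4\tilde g_B}{\hat j_1M_B\Delta}\sum_{i\le M_B}\big(\hat f(L_{B,i})-\mathbb E\hat f(L_\Delta)\big).$$
These variables are independent by Lemma 3. By Lemma 2(a) and (8), $w_B=h\operatorname{Var}\zeta_B$ satisfies $w_B=\hat w_B+o(1/T)$ and
$$Tw_B\le\frac{16\,\xi^8(x)}{(1-3\epsilon)J\pi(x)}+o(1),\qquad x\in B.$$
Rosenthal's inequality gives $\mathbb E\zeta_B^8\le C(Th)^{-4}+K^C(Th)^{-7}\le C(Th)^{-4}$. So Proposition 4 applies.

**The remainder.** For $x\in B$, Lemma 2(a) and a Taylor expansion give
$$\frac{4\tilde g_B}{\hat j_1\Delta}\mathbb E_x\hat f(Y_0/\tilde\xi_B)=\Big(\frac{4\nu(\hat f)}{\hat j_1}-1\Big)\tilde g_B+g_\Delta(x)+O(K^Ce_n^2).$$
Thus $Z_B=\kappa'\tilde g_B+\langle g_\Delta(X)\rangle_B+\zeta_B+R_B+O(K^Ce_n^2)$, where the scalar $\kappa'$ does not depend on $B$. The term $R_B$ is an average of martingale differences, and by Lemma 2(b),
$$\mathbb ER_B^2\le K^Ce_n^2\sqrt N/T\le C\varrho_n.$$
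Also $K^Ce_n^4\le C\varrho_n$. When all the visits occur before $T$, Jensen's inequality and (8) give
$$\big\|\langle g_\Delta(X)\rangle_\cdot-g\big\|^2\le Ch^2+\frac Cn\sum_{k<n}\big((g_\Delta-g)^2\mathbf 1_A\big)(X_{k\Delta}).$$
The unconditional expectation of the right side is $O(\varrho_n)$, by Lemma 2(c).

Likewise $\hat\mu$ is the sum of $\int_A\langle g_\Delta(X)\rangle_\cdot$, a term $O(\Delta)$, and a martingale term of variance $O(1/T)$. Hence $\hat\mu-\mu$ has second moment $O(\varrho_n)$ on our events. So does $\int_A\zeta$. The identity $\int_AZ=\hat\mu$ shows that the same holds for $\kappa'$.

We have proved that $Z=g+\zeta+r$, with $\mathbb E\|r\|^2\le C\varrho_n$ on an event of overwhelming probability. Finally,
$$\|\mathcal S(Z)-g\|^2\le(1+\epsilon)\|\mathcal S(g+\zeta)-g\|^2+C\|r\|^2.\tag{9}$$
Proposition 4 and the inequality $\Phi(a,ks)\le k\Phi(a,s)$ for $k\ge1$ conclude. ∎

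### 5.5 Proof of Theorem 6

Put $\varpi=\Delta^{1-\beta/2}$ and $\delta=\sqrt\Delta+(n\varpi)^{-1/2}$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le\Delta^{-\eta}V$ w.o.p. for every $\eta>0$. By A3, union bounds over polynomially many events are harmless. As before, we condition on the subsamples already used.

**Step 1: one increment.** Start from $x\in B$. Let $y=Y_0/\sqrt\Delta$, $\mathsf L=L_\Delta/\sqrt\Delta$ and $y^0=\sigma_BW_\Delta/\sqrt\Delta+\xi_B\mathsf L$. Since $h\ge\sqrt\Delta/2$, we have $\mathbb E|y-y^0|\le Ch$.

Call a jump of $L$ *large* if its modulus exceeds $\sqrt\Delta$. The number of large jumps $z_1,z_2,\dots$ in $[0,\Delta]$ is Poisson with mean $O(\varpi)$, hence is $\prec1$. Let $V_1\ge V_2$ be the two largest values of $|z_i|/\sqrt\Delta$, a missing value being replaced by $1$. Then
$$\mathbb P(V_2>v)\le C\varpi^2v^{-2\beta},\qquad v\ge1.$$

Condition on the large jumps and their times $t_i$. Their compensator over $[0,\Delta]$ is $O(\sqrt\Delta)$. The Burkholder–Davis–Gundy inequality bounds each $L^q$-norm of $\sup_{s<t}|X_s-x|$ by $C_q(\sqrt\Delta+\sum_{t_i<t}|z_i|)$. A second application bounds that of $\sqrt\Delta\,(y-y^0)$ by
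$$C_q\sqrt\Delta\Big(h+\sum_i|z_i|\Big)+C_q\sum_i|z_i|\Big(h+\sum_{j<i}|z_j|\Big).$$
Isolating the largest jump as well, we obtain
$$|y-y^0|\prec hV_1V_2,\qquad|y|\prec V_1,\qquad\min(|y|,|y^0|)\ge cV_1-O_\prec(V_2).\tag{10}$$

The bounds on $|y|$ do not involve $h$. They give $\mathbb P_x(|Y_0|>\Delta^{1/4})=\Delta^{1-\beta/4+o(1)}$. Also $\mathbb E_x\cos y=e^{-\sigma^2(x)/2}+o(1)$, since $\mathsf L\to0$ in probability. Bernstein's inequality for martingales then shows that $\hat\beta=\beta+o(1)$ and $\sup_A|\tilde\sigma-\sigma|=o(1)$ w.o.p.

Thus $h=\delta\Delta^{o(1)}$. The conclusions of Section 5.4 on the pilot and on the visits, including (8), remain valid by Lemma 1(c). In particular $1/M_B\prec\varpi\delta$.

**Step 2: the mean.** For $a$ in the search interval, let $r=\xi_B/a\in[1/2,2]$ and $\chi(r)=-2\ln\mathbb E\cos(r\mathsf L)\ge0$. Since $\mathbb E|\mathsf L|\le C\sqrt\varpi$ and $\mathbb E\mathsf L^2=I_2$, we have $\chi+|\chi'|\le C\sqrt\varpi$ and $|\chi''|\le C$. Put
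$$v(a)=\tau^2+2\ln\mathbb E\cos(y^0/a)=\tau^2-\sigma_B^2/a^2-\chi(r)\ \ge c.$$
Gaussian variances add, so
$$\mathbb EF_{v(a)}(y^0/a)=\mathbb EF_{\tau^2-\chi(r)}(r\mathsf L)=:\Gamma(r).$$
The function $\Gamma$ depends on $Q$, but neither on $B$ nor on $\sigma_B$.

Mills' ratio for $|y|\le2u$, and Gaussian decay for $|y|>2u$, show that for $v\in[c,C]$ and fixed $i,j,k$ with $j+k\ge1$,
$$|y|^i\,|\partial_y^j\partial_v^kF_v(y)|\le\ell^CF_v(y).\tag{11}$$

Let $\mathsf L'$ be $\mathsf L$ minus its large jumps. Then $\mathbb E|\mathsf L'|\le C\sqrt\varpi$. The exponential Chebyshev inequality with parameter $\ln(1/\varpi)$ gives $\mathbb P(|\mathsf L'|>3)\le C\varpi^2$. Conditioning on the number of large jumps, we get, for any $H$ with $|H|+|H'|\le\ell^C$,
$$\mathbb EH(\mathsf L)=\Delta\int_{|z|>\sqrt\Delta}H(z/\sqrt\Delta)\nu(dz)+O\Big(\sup_{|y|\le3}|H(y)|+\ell^C\varpi^{3/2}\Big).$$

We apply this to three functions: $F_v(ry)$ and $ryF_v'(ry)$ with $v=\tau^2-\chi(r)$, and $\mathbb EF_{v(a)}^2(ry+\sigma_B\mathcal N/a)$. By the choice of $u$ and (11), each is at most $\ell^C\varpi^{1+\epsilon/2}$ on $[-3,3]$.

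Outside the window $\big||ry|-u\big|\le\sqrt u$, the first and third are within $e^{-cu}$ of $\mathbf 1_{|ry|>u}$, and the second is $O(e^{-cu})$. Inside the window, $yF_v'(y)$ is even and positive, with integral $(1+o(1))u$ on each side of $0$. Since $e^{-cu}$ is smaller than any power of $1/\ell$, A3 yields, uniformly in $r$,
$$\Gamma(r)\sim c_\nu\varpi(r/u)^\beta,\qquad r\Gamma'(r)\sim\beta\Gamma(r),\qquad\mathbb EF_{v(a)}^2(y^0/a)\sim\Gamma(r).\tag{12}$$
Here the contribution of $\chi'$ to $\Gamma'$ is $O(\ell^C\varpi^{3/2})$ by (11). For the same reason, $\Gamma''\prec\varpi$.

**Step 3: expansion of $G_B$.** We first show that
$$\mathbb E\sup_{|v-v(a)|\le\delta^{1/4}}\big|F_v(y/a)-F_v(y^0/a)\big|\prec\varpi\delta.\tag{13}$$
Fix a small $\eta>0$. If $V_1>\Delta^{-2\eta}V_2$, then by (10) both terms are w.o.p. within any power of $\Delta$ of $1$. Otherwise $|y-y^0|\le\Delta^{-3\eta}hV_2^2$ w.o.p., and there are three cases.

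- If $V_2=1$, (11) bounds the difference by $\ell^C\Delta^{-3\eta}hF_{v(a)}(y^0/a)$, and we use (12).
- If $V_2>1$ and $\beta>1$, we use that $F_v$ is Lipschitz and that $\mathbb E[V_2^2;V_2>1]\le C\varpi^2$.
- If $V_2>1$ and $\beta\le1$, we use $\mathbb P(V_2>1)\le C\varpi^2\le C\varpi\sqrt\Delta$.

This proves (13).

An average of $M$ adapted variables in $[0,1]$ with conditional means at most $m$ is $\prec m+1/M$. So replacing $y$ by $y^0$ at each visit changes $\langle\cos(y/a)\rangle_B$ by $O_\prec(\delta)$. It changes $\langle F_v(y/a)\rangle_B$ by $O_\prec(\varpi\delta)$, uniformly for $v$ as in (13).

The variables $y^0$ are i.i.d. within each bin and independent across bins, by Lemma 3. Bernstein's inequality gives $\hat v(a)-v(a)\prec\sqrt\delta$. With (11), it also gives $\langle F_{v(a)}(y^0/a)\rangle_B\prec\varpi$, and shows that $\langle\partial_vF_{v(a)}(y^0/a)\rangle_B$ is within $O_\prec(\varpi\sqrt\delta)$ of its mean. A second-order expansion in $v$ now yields
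$$G_B(a)=\Gamma(\xi_B/a)+\mathcal E_B(a)+O_\prec(\varpi\delta),\qquad\mathcal E_B(a)=\langle H_a(y^0)\rangle_B-\mathbb EH_a(y^0),\tag{14}$$
where
$$H_a(y)=F_{v(a)}(y/a)+\frac{2\,\mathbb E\,\partial_vF_{v(a)}(y^0/a)}{\mathbb E\cos(y^0/a)}\cos(y/a).$$
By (11), the coefficient of the cosine and its derivative in $a$ are $\prec\varpi$. Hence $H_a$ is bounded, $\operatorname{Var}H_a(y^0)\sim\Gamma(r)$, and $\mathbb E(\partial_aH_a(y^0))^2\prec\varpi$. Bernstein's inequality gives
$$\mathcal E_B(a)\prec\varpi\sqrt\delta,\qquad\mathcal E_B(a)-\mathcal E_B(a')\prec\varpi\big(\sqrt\delta\,|a-a'|+\delta\big).\tag{15}$$

**Step 4: conclusion.** Applied to the second subsample, (12), (14) and (15) show that $\lambda_Q=\Gamma(r_Q)$ for some $r_Q=1+o(1)$. Condition on that subsample and let $a_*=\xi_B/r_Q$.

The same three relations first give $\hat a_B^Q-a_*\prec\sqrt\delta$. For grid points that close to $a_*$, they give
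$$G_B(a)-\lambda_Q=-r_Q\Gamma'(r_Q)\ln(a/a_*)+\mathcal E_B(a_*)+O_\prec(\varpi\delta).$$
Since the mesh is $\Delta$, we obtain
$$\ln\hat a_B^Q=\ln\xi_B-\ln r_Q+\varsigma_B^Q+O_\prec(\delta),\qquad\varsigma_B^Q=\frac{\mathcal E_B(a_*)}{r_Q\Gamma'(r_Q)}\prec\sqrt\delta.$$
The $\varsigma_B^Q$ are centred and independent across bins. By (12), their variance is $(1+o(1))/(\beta^2\lambda_QM_B)$. By Rosenthal's inequality, their eighth moment is of the order of the fourth power of this variance.

Averages of the $\varsigma_B^Q$ or $\varsigma^A_B$ over a cell, with bounded deterministic weights, are $\prec(n\varpi)^{-1/2}\le\delta$. So $\hat\theta_B=\ln\xi_B-\ln r_A+\varsigma_B^Q+O_\prec(\delta)$, and
$$Z=g/\mu+\zeta+O_\prec(\delta),\qquad\zeta_B=4g_B\varsigma_B^Q/\mu,$$
where $Q$ is the cell containing $B$. Moreover $w_B=h\operatorname{Var}\zeta_B=(1+o(1))\hat w_B\asymp\bar w$.

On a cell, $u\sim(1+\epsilon)^{3/2}(\sigma/\xi)\sqrt{(2-\beta)\ell}$. Then (8) and (12) give $\mu^2w_B\le(1+c_0\epsilon)16\xi^8/(TJ_\Delta\pi)$ on $B$. Proposition 4 and (9), applied to $g/\mu$, prove the first claim.

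For the second, Section 5.4 gives $\mathbb E(\hat\mu-\mu)^2\le C(1/T+\Delta)$, and $\|\hat s\|\le C$ w.o.p. ∎

### 5.6 Proof of Theorem 7 and Corollary 8

We use the following properties of the wavelets. For $m\ge1$, $\psi_{m,i}$ has integral zero and a support of length $O(1/D_m)$, and these supports have bounded overlap. Also $\|\psi_{m,i}\|_\infty\le CD_m^{1/2}$ and $\|\psi_{m,i}'\|_\infty\le CD_m^{3/2}$. All but a bounded number per level are supported inside $(0,1)$.

Put $w_{m,i}=\int w_n\psi_{m,i}^2$ and $s_m=\sum_iw_{m,i}$. By Lemma 1(b), $s_m\sim d_m\int w_n$ as $m\to\infty$, uniformly.

**Upper bounds.** It follows that $\mathcal R(g,w_n)\le(1+o(1))r_n$ on $\mathcal U$.

On $A$, the elements of $\mathcal B(\alpha,R)$ have second differences of step $t$ with $L^2$-norm $O(t^{\min(\alpha,3/2)})$. Outside $A$, $g$ is $\mathscr C^2$. The second differences which straddle an endpoint are $O(t)$ on a set of measure $O(t)$. Hence $\omega^2\le C\Delta^{\min(\alpha,3/2)}$. This is $o(T^{-2\alpha/(2\alpha+1)})$ if $n\Delta^{5/2}=O(1)$.

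Theorems 5 and 6 now give the upper bounds. When $J=\infty$, Theorem 5 bounds the risk by $C(\epsilon/T)^{2\alpha/(2\alpha+1)}(1+o(1))$, with $C$ independent of $\epsilon$. This proves the second part of Corollary 8. The first part follows from case (i).

**Lower bound.** Evaluate $w_n$ and $r_n$ at the centre of $\mathcal U$, and set $h_*=(\int w_n)^{1/(2\alpha+1)}$. For $L_0$ large, the levels with $h_*D_m\in[1/L_0,L_0]$ carry a fraction at least $1-\epsilon$ of $r_n$. Using the interior wavelets of these levels, let
$$g_\vartheta=g_\circ+\sum\vartheta_{m,i}\psi_{m,i},\qquad\vartheta_{m,i}=\tau_{m,i}U_{m,i},\qquad\tau_{m,i}^2=R^2D_m^{-2\alpha}\,w_{m,i}/s_m\asymp w_{m,i}.$$
The $U_{m,i}$ are i.i.d., with a compactly supported density whose square root is $\mathscr C^1$. We choose it with second moment at most $1-\epsilon$ and Fisher information at most $1+2\epsilon$.

In case (ii), keep $b=b_\circ$. In case (i), take $b=b_\circ+I_1(\xi-\xi_\circ)$; we check in Section 5.7 that $I_1$ exists.

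The perturbations have Lipschitz norm $O(h_*^{\alpha-1})\to0$. By Lemma 1(b), A1 and A2 hold for all these models, and $w_n$ and $r_n$ change by a factor $1+o(1)$. By the law of large numbers, the model belongs to $\mathcal U$ with prior probability tending to one.

We may project any estimator of $\vartheta$ on a box containing the support of the prior, after which its loss is $O(r_n)$. It therefore suffices to bound the Bayes risk from below. Let $P_\vartheta$ be the law of the observations, and $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 9.** *Fix $t\in(0,1)$. Let $\vartheta'$ be obtained from $\vartheta$ by adding $t\sqrt{w_{m,i}}$ to one coordinate. For $n$ large, uniformly in the coordinate and in $\vartheta$ in the support of the prior, $H^2(P_\vartheta,P_{\vartheta'})\le(1+\epsilon)t^2/4$.*

Fix a coordinate and put $\delta_0=t\sqrt{w_{m,i}}$. Let $\mathbb Q$ be the joint law of $\vartheta$ and the data. Let $\mathbb Q'$ be its image when $\delta_0$ is subtracted from $\vartheta_{m,i}$. By Lemma 9 and the bound on the prior information,
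$$H^2:=H^2(\mathbb Q,\mathbb Q')\le\frac{(1+2\epsilon)\,\delta_0^2}{4\,\Phi(\tau_{m,i}^2,w_{m,i})}\le Ct^2.$$
The error $V=\check\vartheta_{m,i}-\vartheta_{m,i}$ has under $\mathbb Q'$ the law of $V+\delta_0$ under $\mathbb Q$. By the Cauchy–Schwarz inequality,
$$\delta_0=\int V\,d(\mathbb Q'-\mathbb Q)\le H\big(2(\mathbb E_{\mathbb Q}V^2)^{1/2}+\delta_0\big).$$
Thus $\mathbb E_{\mathbb Q}V^2\ge(1-H)^2(1+2\epsilon)^{-1}\Phi(\tau_{m,i}^2,w_{m,i})$ for $t$ small. By homogeneity,
$$\Phi(\tau_{m,i}^2,w_{m,i})=\frac{w_{m,i}}{s_m}\,\Phi(R^2D_m^{-2\alpha},s_m).$$
Sum over the coordinates, and let $n\to\infty$, then $t\to0$, then $\epsilon\to0$. ∎

### 5.7 Proof of Lemma 9

Index the two models by $0$ and $1$, and let $\gamma=\ln(\xi_1/\xi_0)$. Then $\|\gamma\|_\infty\le Ch_*^\alpha$ and $\int|\gamma|\le Ch_*^{1+\alpha}$. Moreover,
$$\frac T4\int\gamma^2J_n\pi=(1+o(1))\frac{t^2}4.\tag{16}$$
The two initial laws are $o(1)$ apart in total variation, by Lemma 1(b). We may therefore exchange them freely.

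We use Hellinger processes (Jacod and Shiryaev, 2003, Chapter IV). Consider two laws $P,P'$ with the same initial distribution, and let $\mathsf H$ be twice their Hellinger process at the final time.

- For two Markov chains, $\mathsf H$ is the sum along the path of the squared Hellinger distances between the transition laws.
- For two well-posed martingale problems with the same $\sigma$, drifts $b,b'$ and fully compensated jump kernels $k,k'$, we have $\mathsf H=\int_0^T\mathsf h(X_s)ds$, where
$$\mathsf h=\int\big(\sqrt k-\sqrt{k'}\big)^2dy+\frac1{4\sigma^2}\Big(b'-b-\int y(k'-k)dy\Big)^2.$$

In both settings, for any $x>0$,
$$H^2(P,P')\le x+2\sqrt{P(\mathsf H>x)}.\tag{17}$$
Indeed, stop at the last time at which twice the Hellinger process is at most $x$. The geometric mean of the density processes with respect to $(P+P')/2$ is at most $1$, so the affinity at that time is at least $1-x/2$. The paths stopped early contribute at most $\sqrt{P(\mathsf H>x)}$ to it, by the Cauchy–Schwarz inequality.

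Let $k_j(x,\cdot)$ be the density of the image of $\nu$ under $z\mapsto\xi_j(x)z$.

**Case (i).** In the variable $s=\ln|z|$, the definition of $J$ and Riesz' theorem show that $\nu$ has on each half-line a density $q$ with $(\sqrt q)'\in L^2$. The two squared norms add up to $J/4$. Hence $q(s)\le C(1+|s|)$, so $\int|z|\nu(dz)<\infty$. Also $\int(\sqrt{k_1}-\sqrt{k_0})^2\le J\gamma^2/4$.

The drift term in $\mathsf h$ vanishes by our choice of $b$. By (16) and Lemma 1(c), $\mathsf H\le t^2/4+o_P(1)$. Then (17) proves the bound for the continuous paths, hence for the observations.

**Case (ii).** Truncate $b$ at the levels $\pm\Delta^{-\beta/8}$. Since $\sup_{s\le1}|X_s|$ has all moments and $T\le\Delta^{-1/a_0}$, this changes both laws by $o(1)$ in total variation.

Fix $\beta_1\in(\beta,2)$ and let $u(x)=\sigma(x)\sqrt{(2-\beta_1)\Delta\ell}$. Introduce a model $2$ with the same drift and diffusion, and with jump kernel
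$$k_2=k_0\mathbf 1_{|y|\le u(x)}+k_1\mathbf 1_{|y|>u(x)}.$$
Its martingale problem is well posed (Stroock, 1975): $\sigma$ is continuous and elliptic, the drift is bounded, and $\int_Ey^2(1+y^2)^{-1}k_2(x,y)dy$ is bounded and continuous in $x$ for each Borel set $E$.

*Models 0 and 2.* By A4, $J(u)\sim\beta^2c_\nu u^{-\beta}$ as $u\to0$. Differentiating with respect to $\ln\xi$ gives
$$\int\big(\sqrt{k_2}-\sqrt{k_0}\big)^2\le\frac{\gamma^2}4J\Big(\frac u{\max(\xi_0,\xi_1)}\Big),\qquad\Big|\int y(k_2-k_0)\Big|\le C|\gamma|\,\ell\,(1+u^{1-\beta}).$$
The square of the second bound is $o(\gamma^2u^{-\beta})$. So $\mathsf h\le(1+\epsilon/2)\gamma^2J_\Delta/4$ if $\beta_1$ is close to $\beta$. As in case (i), the squared distance between models $0$ and $2$ is at most $(1+\epsilon/2)t^2/4+o(1)$.

It remains to show that the discrete observations of models $1$ and $2$ are $o(1)$ apart. Let $p^1,p^2$ be their transition densities. Since $\pi$ is bounded, (17) reduces this to
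$$n\iint\Big(\sqrt{p^1_\Delta}-\sqrt{p_\Delta^2}\Big)^2\to0.\tag{18}$$

*Density estimates.* Make the bi-Lipschitz change of variable $x\mapsto\int_0^x1/\sigma$. By the Itô–Meyer formula, the generators become $\frac12\partial^2+\mathcal A_j$. Here $\mathcal A_j$ has drift $O(\Delta^{-\beta/8})$, and a jump kernel bounded by $C|y|^{-1-\beta}$ with bounded second moment.

Let $\phi_s$ be the centred Gaussian density of variance $s$, and put
$$q_s(v)=s^{-1/2}(1+|v|/\sqrt s)^{-1-\beta},\qquad c_1=\min(1/2-\beta/8,\ 1-\beta/2).$$
Then $\phi_s\le Cq_s$ and $q_s*q_{s'}\le Cq_{s+s'}$. Fix $\eta_1\in(0,c_1)$. Split the jumps at size $\sqrt s$. Use Taylor's formula for the smaller ones, and put the compensator of the others into the drift. For $s\le\Delta$, this gives
$$|\mathcal A_j\phi_s|\le Cs^{-\beta/2}q_s+Cs^{c_1-1}\phi_{(1+\eta_1)s}\le Cs^{c_1-1}q_s.$$
Itô's formula gives $p^j=\phi+p^j\otimes\mathcal A_j\phi$, where $\otimes$ is space-time convolution, and the iterated series converges geometrically. Separating its purely Gaussian terms from the others, we get
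$$|p^j_s-\phi_s|\le Cs^{c_1}\phi_{(1+\eta_1)s}+Cs^{1-\beta/2}q_s.\tag{19}$$

Fix $\beta_2\in(\beta,\beta_1)$ and put $v_*=\sqrt{(2-\beta_2)\Delta\ell}$. For $|v|\le v_*$, both errors in (19) at $s=\Delta$ are $o(\phi_\Delta(v))$. Hence
$$p^1_\Delta(x,x+v)\ge c\,\Delta^{-(\beta_2-\beta)/2}\,\varpi\,q_\Delta(v),\qquad|v|\le v_*.\tag{20}$$

Estimate (19) also holds when the jumps of $L$ larger than $\sqrt\Delta$ are deleted. That process therefore has density at least $c/\sqrt s$ within distance $\sqrt s$ of its starting point. Consider the paths with exactly one large jump. By A4, for a small constant $r_0$,
$$p^1_\Delta(x,x+v)\ge c\Delta|v|^{-1-\beta}\ge c\,\varpi\,q_\Delta(v),\qquad v_*\le|v|\le r_0.\tag{21}$$

*The difference of the densities.* The operator $\mathcal D=\mathcal A_1-\mathcal A_2$ involves only jumps of size at most $\tilde u=(1+o(1))\sqrt{(2-\beta_1)\Delta\ell}$. By A4, its signed kernel is bounded by $C|\gamma(x)||y|^{-1-\beta}$.

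Put $E(v)=\exp(-(|v|-\tilde u)_+/\sqrt\Delta)$. The derivatives of $\phi_s$ which occur in $\mathcal D\phi_s$ are evaluated at distance at least $(|v|-\tilde u)_+$ from $0$. So the same splitting gives
$$|\mathcal D\phi_s(x,x+v)|\le|\gamma(x)|\,a(s)\,q_s(v)E(v),$$
where
$$a(s)=Cs^{-\beta/2}+Cs^{-1/2}\int_{c\sqrt s}^{C\sqrt{\Delta\ell}}y^{-\beta}dy,\qquad\int_0^\Delta a(s)ds\le C\ell\varpi.$$
Subtracting the two Duhamel identities and iterating,
$$p^1-p^2=\sum_{m\ge0}p^1\otimes\mathcal D\phi\otimes(\mathcal A_2\phi)^{\otimes m}.$$
The leading part is $\phi\otimes\mathcal D\phi$. It keeps the factor $E$, because $E(v-v')\le E(v)e^{|v'|/\sqrt\Delta}$ and $\phi_s(v')e^{|v'|/\sqrt\Delta}\le Cq_s(v')$. All the other terms together gain a factor $\Delta^{c_1}$. Therefore
$$|p^1_\Delta-p^2_\Delta|(x,x+v)\le C\ell\varpi\|\gamma\|_\infty\,q_\Delta(v)\big(E(v)+\Delta^{c_1}\big).\tag{22}$$
Apart from $\gamma$, all the majorants are translation invariant. So the integral in $x$ of the left side satisfies the same bound with $\int|\gamma|$ in place of $\|\gamma\|_\infty$.

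For $|v|\ge v_*$, we have $E(v)\le e^{-c\sqrt\ell}$. By (20)–(22), $|p^1_\Delta-p^2_\Delta|/p^1_\Delta\le Ch_*^\alpha e^{-c\sqrt\ell}$ whenever $|v|\le r_0$.

For $|v|>r_0$, we use $(\sqrt{p^1}-\sqrt{p^2})^2\le|p^1-p^2|$. The integral of $q_\Delta(E+\Delta^{c_1})$ over that region is $O(\Delta^{c_1+\beta/2})=O(\sqrt\Delta)$.

The left side of (18) is thus at most
$$C\ell\,n\varpi h_*^{1+2\alpha}\Big(e^{-c\sqrt\ell}+\sqrt\Delta\,h_*^{-\alpha}\Big).$$
Now $n\varpi h_*^{1+2\alpha}\asymp\ell^{\beta/2}$. Also $h_*^{2\alpha}\asymp r_n\ge c\Delta^{1-\eta}$ by (ii). So this bound tends to zero, which proves (18) and the lemma. ∎

## References

Y. Aït-Sahalia and J. Jacod. Fisher's information for discretely sampled Lévy processes. *Econometrica* 76, 2008.

F. M. Bandi and T. H. Nguyen. On the functional estimation of jump-diffusion models. *J. Econometrics* 116, 2003.

E. Bayraktar and E. Clément. Efficient estimation of jump parameters for stochastic differential equations driven by Lévy processes. arXiv:2509.04920, 2025.

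P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.

L. D. Brown, T. T. Cai and H. H. Zhou. Robust nonparametric estimation via wavelet median regression. *Ann. Statist.* 36, 2008.

L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10, 2001.

A. Cohen, I. Daubechies and P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 1993.

D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 1985.

S. Efromovich. On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24, 1996.

S. Efromovich and M. Pinsker. Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* 6, 1996.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

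M. Hairer, J. C. Mattingly and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149, 2011.

P. J. Huber. *Robust Statistics.* Wiley, 1981.

J. Jacod and A. N. Shiryaev. *Limit Theorems for Stochastic Processes.* Second edition, Springer, 2003.

J. Jacod and V. Todorov. Efficient estimation of integrated volatility in presence of infinite variation jumps. *Ann. Statist.* 42, 2014.

C. Mancini and R. Renò. Threshold estimation of Markov models with jumps and interest rate modeling. *J. Econometrics* 160, 2011.

F. Mies. Estimation of state-dependent jump activity and drift for Markovian semimartingales. *J. Statist. Plann. Inference*, 2020. arXiv:1811.06351.

J. Y. Park and B. Wang. Nonparametric estimation of jump diffusion models. *J. Econometrics* 222, 2021.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16, 1980.

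[S] É. Schmisser. Non parametric estimation of the jump coefficient of a diffusion with jumps. Preprint.

Q.-M. Shao and H. Yu. Weak convergence for weighted empirical processes of dependent sequences. *Ann. Probab.* 24, 1996.

D. W. Stroock. Diffusion processes associated with Lévy generators. *Z. Wahrsch. Verw. Gebiete* 32, 1975.

J.-M. Wang. Laplacian perturbed by non-local operators. arXiv:1402.6477, 2014.

P. Whittle. Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 1960.
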